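# Variable Selection and Structure Estimation without Sparsity in Ultrahigh-Dimensional Additive Hazards Models

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Additive hazards regression; Componentwise oracle inequality; Minimax rate; Structure identification; Variable selection.

*MSC 2020:* Primary 62N02; secondary 62G08, 62C20.

*Abstract:* Liu, Liu, Su, & Zhao (2021) classified the effects in an additive hazards model as absent, linear or nonlinear, with a squared error that is quadratic in the number $s$ of important covariates and with $s=o(n^{1/2})$. We show that for weakly dependent, possibly time-varying covariates no restriction on $s$ is needed. Whenever $\log p=o(n)$, one estimator discards every unimportant covariate, fits no curvature to any linear effect, and satisfies a separate oracle inequality for each of the $p$ components. We also determine the minimax rate of the total squared error, up to constants, for $p\ge n$ and all numbers of linear and nonlinear effects. The estimator attains it adaptively. For effects of smoothness $\varsigma$, the rate is at most of order $(\log p/n)^{\varsigma/(2\varsigma+1)}$, even if $s=p$.

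## 1. INTRODUCTION

Censored event times are often recorded together with more covariates than subjects. The additive hazards model (Lin & Ying, 1994) expresses covariate effects as risk differences. Regularized versions have been analysed by Gaïffas & Guilloux (2012), Lin & Lv (2013), Zhang et al. (2017), and Liu, Su, & Zhao (2021), while Bischofberger et al. (2023) treated nonparametric effects in fixed dimension. When the form of the effects is unknown, one must also decide which of them are linear. Zhang, Cheng, & Liu (2011) considered this question for regression, and Honda & Yabe (2017) studied structure identification for Cox models.

The closest work to ours is Liu, Liu, Su, & Zhao (2021), henceforth LLSZ. Their Theorem 1 states that a penalized sieve estimator removes the unimportant covariates, removes the nonlinear parts of linear effects, and has squared error $O_p(s^2\eta_n^2)$. Here $\eta_n\ge n^{-\varsigma/(2\varsigma+1)}$ and $\varsigma>1/2$ is the smoothness. The same bound is given for the linear coefficients. With bounded eigenvalues, their condition (7) requires $s=o(n^{1/2})$. With bounded tuning parameters, its last part also requires $p=o(n)$.

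Sharper rates are known for additive regression. Raskutti, Wainwright, & Yu (2012) obtained the minimax rate $s\{\log(p/s)/n+n^{-2\varsigma/(2\varsigma+1)}\}$ and observed that global boundedness can change it. Yuan & Zhou (2016) and Tan & Zhang (2019) allowed approximate sparsity. These results concern the total error and do not identify the structure. Gregory, Mammen, & Wahl (2021) estimated a single component with oracle accuracy, but under sparsity of order below $n^{1/2}$. Ferrere, Gamboa, & Loubes (2026) dispensed with sparsity when $p\log n=o(n^{2\varsigma/(2\varsigma+1)})$. For one coefficient of a linear regression, Bradic, Fan, & Zhu (2022) showed that structure in the design can replace sparsity of the signal. Our approach shares that viewpoint.

We make three contributions. First, we prove an oracle inequality for all $p$ components at once, in which the bound for one component does not involve the others. It yields both selection statements of LLSZ for every $s\le p$ and $\log p=o(n)$. Second, we replace $s^2\eta_n^2$ by a rate that is at most linear in $s$ and eventually stops growing with $s$, because a hazard cannot be negative. The linear coefficients have their own, faster rate. Third, we prove matching lower bounds, with no logarithmic gap. Our estimator differs from that of LLSZ. Our design conditions, unlike theirs, involve the unimportant covariates; Section 3 explains why some such condition is necessary.

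Section 2 constructs the estimator and Section 3 states its properties. Section 4 verifies the conditions for a class of correlated designs, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. ESTIMATION PROCEDURE

### 2.1. Model setting

Rescale the follow-up period and the range of each covariate to $[0,1]$. We observe $n\ge3$ independent and identically distributed subjects. Each has a failure counting process $N(t)\le1$, an at-risk indicator $Y(t)$ and a predictable covariate process $Z(t)$. The intensity of $N$ is $Y(t)\lambda(t|Z(t))$, where

$$\lambda(t|z)=\lambda_0(t)+\sum_{j=1}^p g_j(z_j)\ge0,\qquad t\in[0,1],\ z\in[0,1]^p. \tag{1}$$

The $g_j$ are continuous, and constants are absorbed into $\lambda_0$ so that $\int_0^1g_j=0$. Nonnegativity on the whole cube is automatic when the covariates of subjects at risk have full support. In the notation of LLSZ, $g_j(z)$ is $z\tilde\phi_{0j}(z)$ up to a constant. We measure errors on the effects $g_j$; LLSZ derive their bounds from the same loss.

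Write $g_j(z)=\beta_j(z-1/2)+f_j(z)$, with $f_j$ orthogonal to $1$ and $z$ in $L^2[0,1]$. We call the two summands the linear and nonlinear *parts* of $g_j$. Put

$$\mathcal B=\{j:f_j=0,\ \beta_j\ne0\},\qquad \mathcal C=\{j:f_j\ne0\},\qquad \mathcal D=\{j:g_j=0\},$$

and let $s_1=|\mathcal B|$, $s_2=|\mathcal C|$ and $s=s_1+s_2$.

Let $\mathcal H$ be the Hilbert space of functions $h(z)=\sum_jh_j(z_j)$ with $\int h_j=0$ and $\|h\|^2=\sum_j\int h_j^2<\infty$. Thus $g=\sum_jg_j\in\mathcal H$. Let $y(t)=EY(t)$, and let $E_t$ and $\mathrm{Cov}_t$ refer to the law of $Z(t)$ given $Y(t)=1$. Denote the univariate and bivariate densities of this law by $\pi_{t,j}$ and $\pi_{t,jk}$. Define

$$\Gamma(u,h)=\int_0^1y(t)^2\,\mathrm{Cov}_t(u,h)\,dt .$$

**Proposition 1** *(Summability).* *If $\Gamma(h,h)\ge\kappa\|h\|^2$ on $\mathcal H$ for some $\kappa>0$, then model (1) implies $\sum_j\int|g_j|\le2/\kappa$.*

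The constraint in (1) was used for likelihood estimation by Lu, Goeman, & Putter (2023). Here it limits the total area of the effects, though not the sum of their heights or of their smoothness norms.

### 2.2. Sieve estimation

Fix $\gamma\in(1/2,1]$ and an integer $R\ge1$. Put $\ell_n=\log(np)$ and $r_n=\ell_n/n$.

We use the multiwavelets of Alpert (1993). Let $V_l$ be the space of functions that are polynomials of degree at most $R$ on each dyadic cell of length $2^{-l}$. Set $B_0(z)=\sqrt{12}(z-1/2)$, and let $\{B_\nu:\nu\in I_0\}$ be an orthonormal basis of $V_1\ominus\mathrm{span}(1,z)$. For $l\ge1$, let $\{B_\nu:\nu\in I_l\}$ be an orthonormal basis of $V_{l+1}\ominus V_l$ with $R+1$ elements supported on each cell of length $2^{-l}$. Then $q_l=|I_l|$ lies between $2^{l+1}$ and $(R+1)2^l$. Write $I=\bigcup_lI_l$.

The *admissible* sets are $\{0\}$ and the nonempty finite subsets of $I$. Define $F(\emptyset)=0$, $F(\{0\})=\ell_n$ and, for admissible $S\subset I$,

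$$F(S)=\ell_n+\sum_{l}|S\cap I_l|\log\frac{eq_l}{|S\cap I_l|},$$

where empty levels contribute zero. This is a complexity of the type in Birgé & Massart (2001). Let $h_{j,S}$ be the projection of $h_j$ on $\mathrm{span}\{B_\nu:\nu\in S\}$, and set

$$\|h\|_*=\max_j\ \sup_{S\text{ admissible}}\frac{\|h_{j,S}\|}{F(S)^{1/2}} .$$

Norms of this form were studied by Obozinski & Bach (2012).

Let $J$ be the smallest integer with $2^J\ge n^{1/(2\gamma+1)}\wedge r_n^{-1/(2\gamma)}$. The sieve is $\mathcal S_n=\{h\in\mathcal H:h_j\in V_J\text{ for all }j\}$, and $\Pi$ is the orthogonal projection onto it. For $x\in\mathcal S_n$, let $\mathcal T_\delta x$ be $x$ minus its projection onto the convex set $\{h\in\mathcal S_n:\|h\|_*\le\delta\}$. This is a soft-thresholding map that acts separately on the $2p$ parts.

We eliminate $\lambda_0$ by a pairwise form of the Lin–Ying pseudoscore. For two subjects, the second marked by a prime, put $\Delta h=h(Z(t))-h(Z'(t))$ and

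$$U(u;h)=\frac12\int_0^1YY'\,\Delta u\,(dN-dN'-\Delta h\,dt). \tag{2}$$

Given a batch of pairs and a current fit $h$, we estimate the mean score by medians of means, following Lugosi & Mendelson (2019). For each $j$ and each admissible $S$ within the sieve, fix a $1/2$-net of at most $5^{|S|}$ points in the unit sphere of $\mathrm{span}\{B_\nu(z_j):\nu\in S\}$. Divide the batch into $k_S$ equal blocks, discarding any remainder, where $k_S$ is the smallest odd integer not below $40F(S)$. For $u$ in the net, let $\hat\mu(u,S)$ be the median of the block averages of $U(u;h)$. Choose $\hat U(h)\in\mathcal S_n$ to minimize, separately for each $j$,

$$\max_{S,u}\ |\langle u,\hat U(h)\rangle-\hat\mu(u,S)|/F(S)^{1/2}. \tag{3}$$

Proposition 2 below gives a cheaper alternative to (3).

### 2.3. Batchwise thresholded descent algorithm

The algorithm combines iterative soft thresholding (Daubechies, Defrise, & De Mol, 2004) with robust gradients computed on fresh batches (Prasad et al., 2020). With the constants $L,\kappa,K$ of Section 3, put

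$$M=\lceil(2K/\kappa)\log(1/r_n)\rceil,\qquad \mathcal K=\{h\in\mathcal S_n:\max_j\|h_j\|_\infty\le(R+1)L+1\}.$$

*Step 1.* Form disjoint batches of $n_m=\lfloor n/\{4(M-m+1)^2\}\rfloor$ pairs, $m=1,\dots,M$. These use fewer than $n$ subjects.

*Step 2.* Start from $h^0=0$. With $\hat U_m$ computed from batch $m$ and $\delta_m=c_1(M-m+1)n^{-1/2}$, set

$$h^m=\mathrm{Proj}_{\mathcal K}\,\mathcal T_{\delta_m}\{h^{m-1}+\hat U_m(h^{m-1})/K\}.$$

*Step 3.* Put $\tilde g=h^M$ and $\hat g=\mathcal T_\delta\tilde g$, where $\delta=c_2n^{-1/2}$. Write $\hat g_j=\hat\beta_j(z-1/2)+\hat f_j$.

The procedure does not use $s_1$, $s_2$ or the smoothness of individual effects.

## 3. ASYMPTOTIC PROPERTIES

For $\varsigma=k+\alpha$ with $k$ an integer and $0<\alpha\le1$, let $H(\varsigma,L)$ consist of the functions whose derivatives of orders $0,\dots,k$ are bounded by $L$ and whose $k$th derivative is $\alpha$-Hölder with constant $L$. Requirements involving $t$ are imposed whenever $y(t)>0$.

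**Condition 1** For each $j$, $g_j\in H(\varsigma_j,L)$ for some $\varsigma_j\in[\gamma,R+1]$.

**Condition 2** (a) $\kappa\|h\|^2\le\Gamma(h,h)\le K\|h\|^2$ on $\mathcal H$, with $\kappa>0$. (b) For each $j$, $\pi_{t,j}\le K$, and $E_t\{(h-E_th)^2\mid Z_j(t)\}\le K\|h\|^2$ whenever $h\in\mathcal H$ and $h_j=0$.

**Condition 3** For each $j$, $\pi_{t,j}\in H(\gamma,K)$. For $j\ne k$, the function $\pi_{t,jk}(z,z')-\pi_{t,j}(z)\pi_{t,k}(z')$ belongs to $H(\gamma,d_{jk})$ in each argument, where

$$\max_j\sum_{k\ne j}d_{jk}\{1+\varrho(j,k)\}\le K$$

for some metric $\varrho$ on $\{1,\dots,p\}$ whose balls of radius $x\ge1$ contain at most $Kx^K$ points.

Condition 2 concerns only marginal densities and population second moments. Condition 3 asks dependence to decay along a sequence, a lattice or a similar arrangement, which need not be known. The constant $K$ may be large, so no incoherence or irrepresentable condition is imposed.

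The design conditions of LLSZ involve only the important covariates, and their proof treats a local minimizer. For an estimator specified by the data, some condition on the other covariates is unavoidable. Indeed, take time-constant exchangeable covariates with $E(Z_1-Z_2)^2\le n^{-2}$. The hazards $1/2+z_1$ and $1/2+z_2$ give samples with Kullback–Leibler divergence at most $2/n$. No estimator can be consistent and discard the unimportant covariate under both.

Put $\varsigma=\min_j\varsigma_j$, $a_j=\varsigma_j/(2\varsigma_j+1)$ and $a=\varsigma/(2\varsigma+1)$. Define the ideal risk of a nonlinear part by

$$\mathcal R(f_j)=\inf_{S\subset I,\ |S|<\infty}\{\|f_j-f_{j,S}\|^2+F(S)/n\},$$

and let

$$\psi_n=(s_1r_n\wedge r_n^{1/2})+(s_2r_n\wedge r_n^{a})+\Big[s_2n^{-2a}\wedge\Big\{\frac{\log(e+s_2n^{-a})}{n}\Big\}^{a}\Big]. \tag{4}$$

Throughout, $c$, $C$ and $r_0$ are positive constants depending only on $(\gamma,R,L,\kappa,K)$.

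**Theorem 1.** *(Selection consistency without sparsity) Suppose that Conditions 1–3 hold and $r_n\le r_0$. There are tuning constants $c_1,c_2$, depending only on $(\gamma,R,L,\kappa,K)$, such that with probability at least $1-(np)^{-1}$,*

$$(\hat\beta_j-\beta_j)^2\le C(\beta_j^2\wedge r_n),\qquad\|\hat f_j-f_j\|^2\le C\,\mathcal R(f_j),\qquad j=1,\dots,p. \tag{5}$$

*On the same event, whatever the values of $s_1$ and $s_2$:*

*(i) (Variable selection) $\hat g_j=0$ for every $j\in\mathcal D$;*

*(ii) (Structure identification) $\hat f_j=0$ for every $j\in\mathcal B$;*

*(iii) ($L_2$-loss) $\|\hat g_j-g_j\|^2\le C(r_n+n^{-2a_j})$ for every $j$, and*

$$\sum_{j\in\mathcal B}(\hat\beta_j-\beta_j)^2\le C(s_1r_n\wedge r_n^{1/2}),\qquad\|\hat g-g\|^2\le C\psi_n;$$

*(iv) (Detection) $\hat\beta_j$ has the sign of $\beta_j$ if $|\beta_j|>Cr_n^{1/2}$, and $\hat f_j\ne0$ if $\|f_j\|_\infty>Cr_n^{a_j}$.*

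If the effects in $\mathcal B$ and $\mathcal C$ exceed the respective thresholds in (iv), the partition $(\mathcal B,\mathcal C,\mathcal D)$ is recovered exactly. For comparison with $s^2\eta_n^2\ge s^2n^{-2a}$, note that

$$\psi_n\le C\min\{sr_n+s_2n^{-2a},\ r_n^a\}.$$

For example, let $\varsigma=2$ and let $p$ be polynomial in $n$. The bound of LLSZ tends to zero only if $s=o(n^{2/5})$, whereas ours is $O\{(\log n/n)^{2/5}\}$ for all $s$. Each individual effect has squared error $O(n^{-4/5})$, even when all $p$ effects are nonlinear.

For the lower bounds, let $\mathcal G$ consist of the $g\in\mathcal H$ with components in $H(\varsigma,L)$, at most $s_1$ linear and $s_2$ nonlinear effects, and $\sum_j|\min g_j|\le1/2$.

**Theorem 2.** *(Optimality) Let the covariates be time-constant, independent and uniform, let $\lambda_0=1$, and let censoring occur only at time 1. Suppose that $p\ge n$, $r_n\le r_0$, $\varsigma\in[\gamma,R+1]$ and $s_1+s_2\le p$.*

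*(i) Every estimator $\check g$ satisfies $\sup_{g\in\mathcal G}P_g(\|\check g-g\|^2\ge c\psi_n)\ge1/4$.*

*(ii) Suppose that exactly one effect is nonzero, and that it is linear with $|\beta_j|\ge cr_n^{1/2}$. Every rule for finding its index has worst-case error probability at least $1/4$. The same holds if the effect is nonlinear, belongs to $H(\varsigma,L)$, and has $\|f_j\|_\infty\ge cr_n^a$.*

These models satisfy Conditions 2 and 3 by Proposition 3 below, since $y(1)\ge e^{-1}$ by Jensen's inequality. Hence $\psi_n$ is the minimax rate, and both thresholds in Theorem 1(iv) have the optimal order. Taking $s_2=0$ shows that the rate for the linear coefficients is optimal too.

Part of Theorem 1 survives without Condition 3.

**Theorem 3.** *(Second-moment conditions only) Suppose that Conditions 1 and 2 hold and $r_n\le r_0$, and take $c_1$ as in Theorem 1. With probability at least $1-(np)^{-1}$, $\|\tilde g-g\|^2\le C_0\psi_n$ for a constant $C_0\ge1$. Let $2(C_0\psi_n)^{1/2}\le\varepsilon\le1/2$, and delete from $\tilde g$ every part of norm at most $\varepsilon$. On the same event, the resulting estimator satisfies (i) and (ii) of Theorem 1 and has squared error at most $C(s\varepsilon^2\wedge\varepsilon^{2a})$.*

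With $\varepsilon^2\asymp\psi_n$, this error is $O\{s^2(r_n+n^{-2a})\}$. It also tends to zero for every $s\le p$ when $\log p=o(n)$.

The medians in (3) serve only to avoid assumptions on higher moments.

**Proposition 2** *(Sample averages).* *Suppose also that*

$$E_t\exp(|h-E_th|/K)\le2\quad\text{whenever }\|h\|\le1\text{ and }\max_j\|h_j\|_\infty\le1. \tag{6}$$

*Then Theorems 1 and 3 remain true if $\langle u,\hat U(h)\rangle$ is defined, for $u\in\mathcal S_n$, as the batch average of (2) with $\Delta h$ clipped to $[-M^2,M^2]$.*

This version needs only sample averages and $O(p\log n)$ convex projections in dimension $O(n^{1/2})$. The constraint $\|h\|_*\le\delta$ can be checked by sorting the coefficients within each level.

## 4. AN EXAMPLE

Conditions 2 and 3 refer to subjects at risk, whose distribution depends on all the effects. The next result shows that they can nevertheless hold uniformly in $p$ and $s$.

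**Proposition 3** *(Markov covariates).* *Let $p\ge2$, and let $Z$ be time-constant with density proportional to $\prod_{j<p}\chi_j(z_j,z_{j+1})$. Suppose that $\chi_j\ge1/K_0$ and that $\chi_j\in H(\gamma,K_0)$ in each argument. Let censoring be independent of the failure time and of $Z$, and let $y(1)\ge1/K_0$. Then Condition 1 implies Conditions 2 and 3 and (6), with $\kappa$ and $K$ depending only on $(K_0,L,\gamma)$.*

Since $K_0$ is arbitrary, neighbouring covariates may be strongly correlated.

## 5. DISCUSSION

Under weak dependence, the accuracy with which an effect can be estimated and classified does not deteriorate with the number of other effects. The proof of (5) uses Proposition 1 only to bound $\|g\|$. The full summability statement is needed for the total rate (4), whose least favourable effects are narrow positive bumps.

The tuning constants depend on bounds for the design, and we have not studied their choice from data or the numerical performance of the method. The program (3) has exponentially many constraints in the sieve dimension, so efficient computation relies on (6). We do not settle how far Condition 3 can be weakened in Theorem 1, and we do not address the asymptotic normality in Theorem 2 of LLSZ.

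## APPENDIX

*Proof of Proposition 1.* Put $w_j(z)=\int_0^1y(t)^2\pi_{t,j}(z)\,dt$. Given a measurable $E\subset[0,1]$, let $h_j$ equal $1$ and $-1$ on two halves of $E$ of equal measure, and $0$ elsewhere. Then $\kappa|E|\le\Gamma(h_j,h_j)\le\int_Ew_j$, so $w_j\ge\kappa$ almost everywhere.

Evaluating (1) at the minimizers of the $g_j$ shows that $\lambda(t|z)\ge\sum_j\{g_j(z_j)-\min g_j\}$. Since $y\ge y^2$,

$$1\ge EN(1)=\int_0^1y(t)E_t\lambda\,dt\ge\sum_j\int(g_j-\min g_j)w_j\ge\kappa\sum_j|\min g_j|.$$

Finally, $\int|g_j|\le2|\min g_j|$ because $\int g_j=0$. ■

Under Conditions 1 and 2 it follows that $\|g\|^2\le2L/\kappa$ and $\sum_j|\beta_j|\le C$. Let $G$ be the operator on $\mathcal H$ with $\langle u,Gh\rangle=\Gamma(u,h)$, and put

$$A=\Pi(\mathrm{Id}-G/K)\Pi,\qquad \rho=1-\frac{\kappa}{2K},\qquad \bar g=\Pi g,\qquad \mathcal R_n=\sum_j\{(\beta_j^2\wedge r_n)+\mathcal R(f_j)\}.$$

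Then $\|A\|\le\rho$ and $\rho^M\le r_n$. The definition of $J$ gives

$$2^J(\ell_n+2^J)/n\le Cr_n^{(2\gamma-1)/(2\gamma+1)}. \tag{A.1}$$

By decreasing $r_0$, we can make the product of this bound with any fixed power of $M$ as small as we wish. Admissible sets within the sieve satisfy $F(S)\le C(\ell_n+2^J)$. Expansion in Legendre polynomials on each cell gives $\|\bar g_j\|_\infty\le(R+1)L$, and $\|u\|_\infty\le(R+1)2^{J/2}\|u\|$ for $u\in V_J$.

Four lemmas precede the proofs of the theorems.

**Lemma A.1** *(Approximation) Let $\theta_{j\nu}=\int g_jB_\nu$. Under Conditions 1 and 2:*

*(a) $\|g-\bar g\|_*\le Cn^{-1/2}$ and $\|f_j-\Pi f_j\|^2\le C\mathcal R(f_j)$;*

*(b) $\sum_j\sum_{\nu\in I\cup\{0\}}\theta_{j\nu}^2\,1(|\theta_{j\nu}|\le\varepsilon)\le C\varepsilon^{2a}$ for $0<\varepsilon\le1$;*

*(c) $\mathcal R(f_j)\le C(r_n+n^{-2a_j})$ and $\mathcal R_n\le C\psi_n$.*

*Proof.* Taylor's formula on each cell gives the first inequality below. The second follows from Proposition 1 and $\sum_{\nu\in I_l}|B_\nu|\le C2^{l/2}$:

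$$\max_{\nu\in I_l}|\theta_{j\nu}|\le C2^{-l(\varsigma_j+1/2)},\qquad\sum_j\sum_{\nu\in I_l}|\theta_{j\nu}|\le C2^{l/2}. \tag{A.2}$$

(a) If $2^J\ge n^{1/(2\gamma+1)}$, every omitted coefficient is at most $Cn^{-1/2}$ in absolute value, and we use $F(S)\ge|S|$. Otherwise $2^J\ge r_n^{-1/(2\gamma)}$, so $\|g_j-\bar g_j\|^2\le C2^{-2J\gamma}\le Cr_n$, and we use $F(S)\ge\ell_n$. This proves the first claim. It implies $\|f_j-\Pi f_j\|^2\le\|f_j-f_{j,S}\|^2+CF(S)/n$ for every finite $S$, which proves the second.

(b) The terms with $\nu=0$ contribute at most $C\varepsilon$. By (A.2), the others contribute at most $C\sum_l2^{l/2}\{\varepsilon\wedge2^{-l(\varsigma+1/2)}\}\le C\varepsilon^{2a}$.

(c) Taking $S$ to be the union of the levels with $2^l\le n^{1/(2\varsigma_j+1)}$ gives the first claim. Hence

$$\sum_j\mathcal R(f_j)\le Cs_2(r_n+n^{-2a}). \tag{A.3}$$

Next let $1\le x\le n$, $\varepsilon^2=x/n$, $k=\varepsilon^{-2/(2\varsigma+1)}$ and $S_j=\{\nu\in I:|\theta_{j\nu}|>\varepsilon\}$. By (A.2), these sets meet only levels with $2^l\le Ck$, and

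$$\sum_j|S_j|\le Ck^{1/2}/\varepsilon=C\varepsilon^{2a-2}.$$

By (b), $\sum_j\|f_j-f_{j,S_j}\|^2\le C\varepsilon^{2a}$. Since $F(S_j)\le C\ell_n|S_j|$, the choice $x=\ell_n$ yields

$$\sum_j\mathcal R(f_j)\le Cr_n^a. \tag{A.4}$$

Alternatively, maximizing over $i$ shows that $i\log(eq/i)-ix\le qe^{-x}$. Therefore

$$\sum_jF(S_j)\le s_2\ell_n+x\sum_j|S_j|+Cs_2ke^{-x}.$$

Take $x=\log(e+s_2n^{-a})\le2\ell_n$. Then $s_2e^{-x}\le n^a$ and $k\le n^{1-2a}$, so

$$\sum_j\mathcal R(f_j)\le C\{s_2r_n+(x/n)^a\}. \tag{A.5}$$

Finally, $\sum_j(\beta_j^2\wedge r_n)\le C(sr_n\wedge r_n^{1/2})$. As $a<1/2$, this and (A.3)–(A.5) give $\mathcal R_n\le C\psi_n$. ■

**Lemma A.2** *(Thresholding) The map $\mathcal T_\delta$ is nonexpansive in $\|\cdot\|$. Restrict it to one part, with finite index set $\Omega$, and suppose that $\|\xi\|_*\le\delta/2$. Then for every $\theta\in\mathbb R^\Omega$ and $S\subset\Omega$, including $S=\emptyset$,*

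$$\|\mathcal T_\delta(\theta+\xi)-\theta\|\le2\|\theta-\theta_S\|+3\delta F(S)^{1/2}.$$

*Proof.* The identity minus a projection onto a closed convex set is nonexpansive. It therefore suffices to treat $\theta=\theta_S$.

Let $x=\theta+\xi$ and $v=x-\mathcal T_\delta x$. The ball of $\|\cdot\|_*$ is preserved by changing signs and shrinking coordinates, so $|v_\nu|\le|x_\nu|$ for all $\nu$. On subsets of $\Omega$, $F$ is nondecreasing and submodular, being a sum of nondecreasing concave functions of cardinalities.

Call $E\subset\Omega$ tight if $\|v_E\|^2=\delta^2F(E)$. The empty set is tight. If $E$ and $E'$ are tight, then

$$\|v_{E\cup E'}\|^2\ge\delta^2\{F(E)+F(E')-F(E\cap E')\}\ge\delta^2F(E\cup E'),$$

so their union is tight. Let $E$ be the largest tight set. No active constraint involves a coordinate outside $E$, and hence $v=x$ outside $E$. Since $|v_\nu|\le|\xi_\nu|$ outside $S$,

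$$\delta^2F(E)=\|v_E\|^2\le\|v_S\|^2+\|\xi_E\|^2\le\delta^2F(S)+\delta^2F(E)/4 .$$

Thus $F(E\cup S)\le F(E)+F(S)\le7F(S)/3$. The vector $\mathcal T_\delta x-\theta=\xi-v$ vanishes outside $E\cup S$, and $\|\xi-v\|_*\le3\delta/2$. Its norm is therefore at most $3\delta F(S)^{1/2}$. ■

**Lemma A.3** *(Concentration of the score) Under Conditions 1 and 2, let $h\in\mathcal K$ be fixed with $\|h\|\le7K\|g\|/\kappa$. If $c_1$ is a sufficiently large constant, then*

$$P\{\|\hat U_m(h)-\Pi G(g-h)\|_*>\delta_m/2\}\le7p(np)^{-5}.$$

*Proof.* Let $u\in\mathcal S_n$ depend on $z_j$ alone, with $\|u\|=1$. If $\mathcal M$ and $\mathcal M'$ are the orthogonal counting-process martingales of a pair, then

$$U(u;h)=\frac12\int YY'\Delta u\,(d\mathcal M-d\mathcal M')+\frac12\int YY'\Delta u\,(\Delta g-\Delta h)\,dt .$$

Given $Y(t)Y'(t)=1$, the two covariate vectors are independent with the at-risk law. Hence $EU(u;h)=\Gamma(u,g-h)$.

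For $v\in\{g,h\}$, Condition 2(b) gives

$$E_t\{(v-E_tv)^2\mid Z_j\}\le2K\|v\|^2+8\|v_j\|_\infty^2\le C.$$

In particular, $E_t(\lambda\mid Z_j)\le E_t\lambda+C$. Also $E_t(\Delta u)^2\le2K$. Apply the martingale isometry to the first integral and the Cauchy–Schwarz inequality to the second, and condition on $(Z_j,Z_j')$. This gives

$$EU(u;h)^2\le C\int_0^1y(t)^2(E_t\lambda+1)\,dt\le C\{EN(1)+1\}\le C. \tag{A.6}$$

By (A.1), $k_S\le n_m$. By Chebyshev's inequality, each block average is within $C\{F(S)/n_m\}^{1/2}$ of its mean with probability at least $3/4$. Hoeffding's inequality for the number of failing blocks gives

$$P\big[|\hat\mu(u,S)-\Gamma(u,g-h)|>C\{F(S)/n_m\}^{1/2}\big]\le e^{-k_S/8}\le e^{-5F(S)}. \tag{A.7}$$

For admissible $S\subset I$ we have $5^{|S|}\le e^{2\{F(S)-\ell_n\}}$. Also $\binom qi\le(eq/i)^i$ and $(eq/i)^i\ge eq$ for $1\le i\le q$. Therefore

$$\sum_{\emptyset\ne S\subset I}5^{|S|}e^{-5F(S)}\le e^{-5\ell_n}\prod_l\Big\{1+\sum_{i=1}^{q_l}(eq_l/i)^{-2i}\Big\}\le e^{-5\ell_n}\prod_l\Big(1+\frac1{e^2q_l}\Big)\le2e^{-5\ell_n}.$$

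The set $\{0\}$ adds at most $5e^{-5\ell_n}$. Thus, outside an event of probability at most $7pe^{-5\ell_n}$, none of the deviations in (A.7) occurs.

The criterion (3) is then at most $Cn_m^{-1/2}$ at $\Pi G(g-h)$, and so also at its minimizer. The triangle inequality and the passage from a $1/2$-net to the sphere each cost a factor of two. Since $n_m\ge n/\{8(M-m+1)^2\}$, the claim follows. ■

The next lemma prevents errors from accumulating across components.

**Lemma A.4** *(Stability) Under Conditions 2 and 3, there is a constant $\rho_2<1$ such that $\|Gh\|_*\le C\|h\|_*$ and $\|A^mh\|_*\le C\rho_2^m\|h\|_*$ for all $h\in\mathcal H$ and $m\ge0$.*

*Proof.* Put $\|h\|_{\max}=\max_j\|h_j\|$, so that $\|h\|_*\le\ell_n^{-1/2}\|h\|_{\max}$.

We first compare $G$ with a diagonal operator. By the definition of $\Gamma$, $(Gh)_j$ is obtained by subtracting the Lebesgue mean from

$$w_j(z)h_j(z)+\sum_k\int c_{jk}(z,z')h_k(z')\,dz'.$$

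Here $c_{jk}=\int y^2(\pi_{t,jk}-\pi_{t,j}\otimes\pi_{t,k})\,dt$ for $k\neq j$, and $c_{jj}=-\int y^2\pi_{t,j}\otimes\pi_{t,j}\,dt$. We have $w_j\in H(\gamma,K)$, $\kappa\le w_j\le K$ and $c_{jk}(z,\cdot)\in H(\gamma,d_{jk})$, where $d_{jj}=K^2$.

Let $h_{jl}$ be the level-$l$ term of $h_j$, counting $B_0$ in level 0. Then $\|h_{jl}\|^2\le C(\ell_n+2^l)\|h\|_*^2$. As $\gamma>1/2$,

$$\sum_l2^{-l\gamma}\|h_{jl}\|\le C\ell_n^{1/2}\|h\|_* .$$

Let $w_{jl}$ be the step function equal to the midpoint value of $w_j$ on each cell of length $2^{-l}$. Define $(Dh)_j=\sum_lw_{jl}h_{jl}$. The operator $D$ is diagonal in our basis, with entries in $[\kappa,K]$. Moreover,

$$\|w_jh_j-(Dh)_j\|\le K\sum_l2^{-l\gamma}\|h_{jl}\|,\qquad\Big|\int c_{jk}(z,z')h_k(z')\,dz'\Big|\le d_{jk}\sum_l2^{-l\gamma}\|h_{kl}\|.$$

The second bound holds because $h_{kl}$ integrates to zero on each such cell. Consequently,

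$$\|(G-D)h\|_{\max}\le C\ell_n^{1/2}\|h\|_* . \tag{A.8}$$

Together with $\|Dh\|_*\le K\|h\|_*$, this proves the first assertion.

We next bound the powers of $A$ in $\|\cdot\|_{\max}$, by a squaring argument from the theory of inverse-closed algebras (Brandenburg, 1975; see also Gröchenig & Leinert, 2006). For an operator $W$ with blocks $W_{jk}$, put

$$|W|_0=\max_j\sum_k\|W_{jk}\|,\qquad|W|_1=\max_j\sum_k\{1+\varrho(j,k)\}\|W_{jk}\|.$$

The triangle inequality for $\varrho$ gives $|W^2|_1\le2|W|_0|W|_1$. Splitting each row at distance $x\ge1$ gives $|W|_0\le Kx^K\|W\|+|W|_1/x$.

Apply these bounds to $W=(A/\rho)^{2^i}$, for which $\|W\|\le1$. With $x_i=1\vee|W|_1$ and $x=x_i^{1/(K+1)}$, we obtain

$$x_{i+1}\le2(K+1)x_i^{\vartheta},\qquad\vartheta=1+K/(K+1)<2.$$

Since $\|A_{jk}\|\le d_{jk}/K$ for $j\ne k$, Condition 3 gives $x_0\le C$. Hence $|A^{2^i}|_0\le\rho^{2^i}\exp(C\vartheta^i)$, which is at most $1/2$ for some $i$ depending only on the constants. By submultiplicativity, $|A^m|_0\le C\rho_1^m$ for a constant $\rho_1<1$. Thus $\|A^mh\|_{\max}\le C\rho_1^m\|h\|_{\max}$.

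Finally, let $A_0=\Pi(\mathrm{Id}-D/K)\Pi$. This operator is diagonal, so $\|A_0h\|_*\le\rho\|h\|_*$. The identity

$$A^m=A_0^m+\sum_{i=0}^{m-1}A^i(A-A_0)A_0^{m-1-i}$$

and (A.8) give $\|A^mh\|_*\le(\rho^m+C\sum_{i<m}\rho_1^i\rho^{m-1-i})\|h\|_*$. Any fixed $\rho_2\in(\rho\vee\rho_1,1)$ will do. ■

*Proof of Theorem 1.* Put $e^m=h^m-\bar g$, $b=\Pi G(g-\bar g)/K$ and

$$\xi_m=\{\hat U_m(h^{m-1})-\Pi G(g-h^{m-1})\}/K.$$

The update becomes

$$h^m=\mathrm{Proj}_{\mathcal K}\,\mathcal T_{\delta_m}(\bar g+Ae^{m-1}+b+\xi_m).$$

Both maps are nonexpansive and $\bar g\in\mathcal K$. Hence

$$\|e^m\|\le\rho\|e^{m-1}\|+\|g-\bar g\|+\|\mathcal T_{\delta_m}(\bar g+\xi_m)-\bar g\|. \tag{A.9}$$

*The good event.* Suppose that $\|\xi_i\|_*\le\delta_i/2$ for all $i<m$. Lemma A.2 with $S=\emptyset$ and (A.9) give $\|e^i\|\le\rho\|e^{i-1}\|+3\|g\|$ for these $i$. It follows that $\|h^{m-1}\|\le7K\|g\|/\kappa$, a bound that does not depend on $c_1$. Batch $m$ is independent of the earlier batches, so Lemma A.3 applies conditionally, after enlarging $c_1$ if $K<1$. Therefore

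$$\|\xi_m\|_*\le\delta_m/2,\qquad m=1,\dots,M,$$

with probability at least $1-7Mp(np)^{-5}\ge1-(np)^{-1}$. We work on this event.

*The total error.* Apply Lemma A.2 to every part and sum the squares. Intersecting a set $S$ with the sieve increases neither $F(S)$ nor the error in approximating $\Pi f_j$. The last term of (A.9) is thus at most $C(M-m+1)\mathcal R_n^{1/2}$. By Lemma A.1(a), $\|g-\bar g\|^2\le C\mathcal R_n$. Iterating (A.9) gives

$$\|e^M\|\le r_n\|g\|+C\mathcal R_n^{1/2}\sum_{i\ge0}(i+1)\rho^i .$$

Since $\mathcal R(f_j)\ge\|f_j\|^2\wedge r_n$ and $\|g_j\|\le L$, we have $r_n\|g\|^2\le C\mathcal R_n$. Consequently,

$$\|\tilde g-g\|^2\le C\mathcal R_n\le C\psi_n. \tag{A.10}$$

Condition 3 has not yet been used.

*The componentwise error.* Thresholding at level $\delta_m$ moves a point by at most $\delta_m$ in $\|\cdot\|_*$. Lemmas A.1(a) and A.4 give $\|b\|_*\le Cn^{-1/2}$. We may therefore write

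$$h^m=\mathrm{Proj}_{\mathcal K}(\bar g+Ae^{m-1}+\zeta_m),\qquad\|\zeta_m\|_*\le C(M-m+1)n^{-1/2}.$$

Define an auxiliary sequence in $\mathcal S_n$ by $v^0=0$ and $v^m=Av^{m-1}+\zeta_m$. By Lemma A.4,

$$\|v^m\|_*\le Cn^{-1/2}\sum_{i\ge0}\rho_2^i(M-m+i+1)\le C(M-m+1)n^{-1/2}.$$

By (A.1), for sufficiently small $r_0$,

$$\max_j\|v_j^m\|_\infty\le C\{2^J(\ell_n+2^J)\}^{1/2}\|v^m\|_*\le1.$$

Hence $\bar g+v^m\in\mathcal K$. Nonexpansiveness of the projection now gives $\|e^m-v^m\|\le\rho\|e^{m-1}-v^{m-1}\|$, and so $\|e^M-v^M\|\le r_n\|g\|$. It follows that

$$\|\tilde g-\bar g\|_*\le\|v^M\|_*+\ell_n^{-1/2}r_n\|g\|\le Cn^{-1/2}. \tag{A.11}$$

*Conclusion.* Choose $c_2$ so that the bound in (A.11) is at most $\delta/2$. Lemma A.2 with $\xi=\tilde g-\bar g$, together with Lemma A.1(a), proves (5). Since $\mathcal R(0)=0$, statements (i) and (ii) follow. Statement (iii) follows from Lemma A.1(c) and $\sum_j|\beta_j|\le C$.

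The claim about signs in (iv) is immediate from (5). Suppose that $\hat f_j=0$. The nonlinear part of $\tilde g_j$ then has $\|\cdot\|_*$-norm at most $\delta$, so $\|\Pi f_j\|_*\le3\delta/2$. As $F(\{\nu\})\le C\ell_n$ within the sieve, $|\theta_{j\nu}|\le Cr_n^{1/2}$ at all levels below $J$. The proof of Lemma A.1(a) gives the same bound at the other levels. By (A.2),

$$\|f_j\|_\infty\le C\sum_l(2^{l/2}r_n^{1/2}\wedge2^{-l\varsigma_j})\le Cr_n^{a_j},$$

which proves (iv). ■

*Proof of Theorem 2.* For $g,g'\in\mathcal G$, the corresponding hazards $\lambda,\lambda'$ are at least $1/2$. The Kullback–Leibler divergence between the two samples is

$$nE_g\int_0^1Y\{\lambda\log(\lambda/\lambda')-\lambda+\lambda'\}\,dt\le nE\frac{(\lambda-\lambda')^2}{\lambda'}\le2n\|g-g'\|^2 .$$

We use Fano's inequality in the following form. If $W\ge4$ laws have pairwise divergences at most $(\log W)/4$, then every rule for choosing among them errs with probability at least $1/4$ under one of them.

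Consider $m$ disjoint lists, each containing $Q\ge256$ functions called atoms. Form $g$ by adding one atom from each list. Suppose that all such sums lie in $\mathcal G$, and that two sums differing in $i$ lists have squared distance between $ci\sigma^2$ and $Ci\sigma^2$.

A Hamming ball of radius $m/2$ contains at most $2^mQ^{m/2}$ choices. Greedy selection therefore gives at least $Q^{m/4}$ choices that differ pairwise in more than $m/2$ lists. If $n\sigma^2/\log Q$ is below a small constant, Fano's inequality shows that the squared error is at least $cm\sigma^2$ with worst-case probability at least $1/4$.

We apply this to each nonzero term of (4), with a small constant $c_0$. Fix a nonzero, infinitely differentiable $\varphi\ge0$ supported in $(0,1)$. For an integer $k$, the bump atoms are

$$c_0k^{-\varsigma}\Big\{\varphi(kz_j-i)-k^{-1}\int\varphi\Big\},\qquad0\le i<k.$$

A sum of $m\le k^{\varsigma+1}$ distinct bump atoms has components in $H(\varsigma,L)$, and $\sum_j|\min g_j|\le c_0\int\varphi\le1/2$. The distance requirement holds with $\sigma^2=c_0^2k^{-2\varsigma-1}$. For its upper bound omit the centring, and for its lower bound centre separately on each cell.

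(a) Use the linear atoms $c_0r_n^{1/2}(z_j-1/2)$, with $m=s_1\wedge\lfloor r_n^{-1/2}\rfloor$, $Q=\lfloor p/m\rfloor$ and $\sigma^2=c_0^2r_n$. The sums lie in $\mathcal G$, and $m\sigma^2\asymp s_1r_n\wedge r_n^{1/2}$.

(b) Use one bump atom per covariate, with $k=\lceil r_n^{-1/(2\varsigma+1)}\rceil$, $m=s_2\wedge\lfloor k^{\varsigma+1}\rfloor$ and $Q=\lfloor p/m\rfloor$. Then $m\sigma^2\asymp s_2r_n\wedge r_n^a$.

In both cases $m\le Cn^{3/4}\le Cp^{3/4}$. Thus, for small $r_0$, $Q\ge256$ and $\log Q\ge c\ell_n$, while $n\sigma^2\le c_0^2\ell_n$.

(c) Put $x=\log(e+s_2n^{-a})$ and $k=\lceil(n/x)^{1/(2\varsigma+1)}\rceil$, which is at least 256 for small $r_0$. Draw the lists from the $s_2k$ bump atoms on the first $s_2$ covariates, with

$$m=\lfloor(s_2k/256)\wedge k^{\varsigma+1}\rfloor,\qquad Q=\lfloor s_2k/m\rfloor\ge256\vee\lfloor s_2k^{-\varsigma}\rfloor.$$

Since $k^\varsigma\le Cn^a$, we have $\log Q\ge cx$, while $n\sigma^2\le c_0^2x$. Moreover,

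$$m\sigma^2\asymp s_2k^{-2\varsigma}\wedge k^{-\varsigma}\ge c\{s_2n^{-2a}\wedge(x/n)^a\}.$$

The largest of the three bounds is at least $c\psi_n$, which proves (i).

For (ii), apply Fano's inequality to the $p$ single atoms in (a), or to those in (b). A bump atom has height of order $k^{-\varsigma}$ and linear coefficient $O(k^{-\varsigma-1})$. Its nonlinear part therefore has supremum norm at least $cr_n^a$. ■

*Proof of Theorem 3.* The first claim is (A.10). On that event, each part of $\tilde g$ is within $\varepsilon/2$ of the true part, so every part that is truly zero is deleted. The retained parts contribute at most $C_0\psi_n\le\varepsilon^2/4$ to the squared error, and nothing if $s=0$.

Each deleted part has true norm at most $3\varepsilon/2$. The deleted parts thus contribute at most $Cs\varepsilon^2$. All their true coefficients are at most $3\varepsilon/2$ in absolute value, so by Lemma A.1(b) they also contribute at most $C\varepsilon^{2a}$. ■

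*Proof of Proposition 2.* Only Lemma A.3 needs to be checked. Clipping does not increase $|\Delta h|$, so (A.6) still holds. Apply (6) to a constant multiple of $h$. By the Cauchy–Schwarz inequality, clipping changes the mean by at most

$$C\sup_t\big[E_t\{(\Delta h)^2\,1(|\Delta h|>M^2)\}\big]^{1/2}\le Ce^{-cM^2}\le r_n^{1/2}\le\{F(S)/n_m\}^{1/2}.$$

The clipped score is bounded by $C2^{J/2}M^2$. By Bernstein's inequality, with probability at least $1-e^{-5F(S)}$ its average is within

$$C\{F(S)/n_m\}^{1/2}+C2^{J/2}M^2F(S)/n_m$$

of its mean. By (A.1), the first term dominates. The union bound and net argument of Lemma A.3 now apply unchanged. ■

*Proof of Proposition 3.* In this proof, constants depend only on $(K_0,L,\gamma)$. The at-risk density at time $t$ is proportional to $\prod_j\chi_j(z_j,z_{j+1})\prod_je^{-tg_j(z_j)}$. Its coordinates form a Markov chain in either direction. The density of $Z_j$ given $Z_{j-1}=x$ is proportional to

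$$\chi_{j-1}(x,z)e^{-tg_j(z)}\int\chi_j(z,z')\,\mu(dz')$$

for a probability measure $\mu$, with the last factor absent when $j=p$. The backward transitions have the same form. All transition densities, and hence all marginal densities, are therefore bounded below and belong to $H(\gamma,C)$.

The lower bound makes each transition contract total variation by a constant factor $\rho_0\in(0,1)$. Apply this to the first $|j-k|-1$ steps from $k$ to $j$, and integrate the last transition density against the resulting signed measure. The conditional density of $Z_j$ given $Z_k=z'$ then satisfies

$$\pi_{t,j|k}(\cdot\mid z')-\pi_{t,j}\in H(\gamma,C\rho_0^{|j-k|}).$$

Condition 3 follows with $\varrho(j,k)=|j-k|$. For $j\ne k$ we also obtain

$$|E_t(h_k\mid Z_j)-E_th_k|\le C\rho_0^{|j-k|}\|h_k\|,\qquad|\mathrm{Cov}_t(h_j,h_k)|\le C\rho_0^{|j-k|}\|h_j\|\|h_k\|.$$

The covariance bound remains valid given a third coordinate, since conditioning leaves two independent chains with the same transitions. Summation proves Condition 2(b) and the upper bound in Condition 2(a).

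Given the odd coordinates, the even ones are independent with densities bounded below. Hence $\mathrm{Var}_t(h)\ge c\sum_{j\text{ even}}\|h_j\|^2$, and likewise for odd $j$. As $y(t)\ge1/K_0$, the lower bound in Condition 2(a) follows.

For $h$ as in (6), put $H_j=\sum_{k\ge j}\{E_t(h_k\mid Z_j)-E_th_k\}$. The bounds above give $\|H_j\|_\infty\le C$ and $\sum_j\|H_j\|^2\le C$. Now $h-E_th$ is the sum of the martingale differences $H_1$ and $H_j-E_t(H_j\mid Z_{j-1})$, $j\ge2$. These are bounded, and their conditional variances sum to at most $C$. Bernstein's inequality for martingales gives (6) for a sufficiently large $K$. ■
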